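\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\Int}{\mathsf{int}}

\title{On the Convexity of Maximal Robust Positively Invariant Sets\\ in Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which continuous-time systems with a bounded disturbance have a convex maximal robust positively invariant set for every closed convex constraint set. When reachable sets are bounded, this happens exactly when the usable part of every linear constraint is convex. On a compact invariant region, under smoothness and attractivity assumptions, a strict curvature inequality at the points of ultimate tangentiality is sufficient, and its weak form is necessary at nondegenerate interior ones. This gives $C^2$-open sets of nonlinear systems with the property in every dimension. We then answer the question completely for stable linear systems with an additive disturbance and a bounded nonlinearity having two independent periods that do not lie in one eigenspace. In the plane the answer is a sign condition. In higher dimensions the nonlinearity must be constant, unless the system matrix is a multiple of the identity plus a matrix of rank one.

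\smallskip
\noindent\emph{Keywords:} invariant sets, convexity, state constraints, nonlinear systems
\end{abstract}

\section{Introduction}

The maximal robust positively invariant set (MRPI) collects the states from which no disturbance can cause a constraint violation. Predictive controllers and reference governors use it as a constraint in an optimisation problem, so its convexity matters. Convex constraints give a convex MRPI for linear systems and linear inclusions, \cite{KG,BM}; see \cite{WA} for recent work on the latter. The same holds for convex difference inclusions, \cite{FAC}, but with an additive disturbance their defining condition forces the dynamics to be affine. Other convexity results concern monotone systems, \cite{RB}, or the images and reachable sets of small balls, \cite{Polyak,Reissig}. We know of no characterisation of the nonlinear systems for which convex constraints always give a convex MRPI.

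Esterhuizen, Aschenbruck and Streif, \cite{EAS}, extending \cite{DL}, split the boundary of the MRPI into a \emph{usable part}, which lies on the boundary of the constraints, and an \emph{invariance barrier}, whose trajectories end at points of \emph{ultimate tangentiality}. They compare the MRPIs of a linear and a nonlinear model of a pendulum. The first is convex by linearity. Their description of the boundary lets us decide whether the second is convex too, and whether this survives a change of constraint, gains or dimension.

We show that, if reachable sets are bounded, it is enough to look at the usable parts of linear constraints (Theorem~\ref{thm_usable}). Under smoothness and attractivity assumptions on a compact region, a strict curvature inequality at their points of ultimate tangentiality suffices (Theorem~\ref{thm_curv}). It holds for $C^2$-open sets of systems, so the property is not confined to linear ones. Our main result (Theorem~\ref{thm_main}) is an exact pointwise test for stable linear systems with an additive disturbance and a bounded nonlinearity that has two independent periods not in one eigenspace. This class contains PD-controlled pendulums and observable Lur'e systems of order at least three. For example,
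\[
\ddot\theta+k_2\dot\theta+k_1\theta+\gamma\sin\theta=d,\qquad k_1,k_2,\gamma>0,
\]
has the property if and only if $k_1\geq\gamma+k_2^2/4$, whatever the disturbance bound. With an actuator lag, no gains that stabilise the linear part give it the property.

The convex hull argument behind Theorem~\ref{thm_usable} is a version for sets of the envelope method of \cite{ALL,CS}. Proving convexity by deformation, as we do in Theorem~\ref{thm_curv}, is an idea from elliptic equations, see \cite{CF}.

Section~\ref{sec_form} fixes the setting. Sections~\ref{sec_usable} and~\ref{sec_tang} treat the usable part and ultimate tangentiality. Section~\ref{sec_main} contains the classification, Section~\ref{sec_ex} the examples, and Section~\ref{sec_con} the questions left open.

\section{Constrained System Formulation}\label{sec_form}

The system is
\begin{equation}\label{eq_sys}
\dot x(t)=f(x(t),d(t)),\qquad x(0)=x_0,\qquad d\in\D,
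\end{equation}
with $x(t)\in\RR^n$ and solution $x^{(d,x_0)}$. The following assumptions hold throughout.
\begin{description}
\item[(A1)] $\D$ consists of the measurable functions from $[0,\infty)$ to a nonempty compact convex set $D\subset\RR^m$.
\item[(A2)] The function $f$ is $C^2$.
\item[(A3)] A closed convex region $\X\subset\RR^n$ is given, possibly $\RR^n$. For each $x_0\in\X$, the trajectories from $x_0$ exist for all $t\geq0$ and their union is a bounded subset of $\X$.
\end{description}
A subset of $\X$ is \emph{robust positively invariant} (RPI) if no trajectory leaves it. Unions, intersections and closures of RPI sets are RPI. We write $R(x_0)$ for the closure of the union of all trajectories from $x_0$, which is a compact RPI set, and $R_t(S)$ for the closure of $\{x^{(d,x_0)}(t):x_0\in S,\ d\in\D\}$. The MRPI of a closed constraint set $G\subset\X$ is its largest RPI subset. As in \cite[Prop.~1]{EAS},
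\[
\M(G)=\{x\in\X:R(x)\subset G\}.
\]

\begin{definition}
The system \emph{has convex MRPIs} if $\M(G)$ is convex, possibly empty, for every closed convex $G\subset\X$.
\end{definition}

The maximised Hamiltonian is $H(x,\lambda)\triangleq\max_{d\in D}\lambda^Tf(x,d)$. The disturbance is \emph{additive} if $f(x,d)=F(x)+Ed$ with a constant matrix $E$. A function is \emph{quasiconvex} if its sublevel sets are convex, and $\conv$ denotes the convex hull.

\section{Convexity and the usable part}\label{sec_usable}

For $\lambda\neq0$ and $a\in\RR$ let $G_{\lambda,a}\triangleq\{x\in\X:\lambda^Tx\leq a\}$. The usable part of this linear constraint is
\[
\U_{\lambda,a}\triangleq\{z\in\M(G_{\lambda,a}):\lambda^Tz=a\}.
\]
Considering constant disturbances gives
\begin{equation}\label{eq_usable}
H(z,\lambda)\leq0\qquad\forall z\in\U_{\lambda,a}.
\end{equation}
A point of the hyperplane may satisfy this inequality without being usable, because a trajectory may come back and cross later.

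\begin{proposition}\label{prop_hull}
Let $S\subset\X$ be a nonempty compact RPI set. For $\lambda\neq0$ let $S_\lambda$ be the set where $\lambda^Tx$ attains its maximum $a$ over $S$. Then $S_\lambda\subset\U_{\lambda,a}$. Moreover, $\conv(S)$ is RPI if and only if $H(\cdot,\lambda)\leq0$ on $\conv(S_\lambda)$ for every $\lambda\neq0$.
\end{proposition}

\begin{proof}
The inclusion follows from $S\subset\M(G_{\lambda,a})$. The maximisers of $\lambda^Tx$ over $\conv(S)$ form the set $\conv(S_\lambda)$, so the second statement is Proposition~\ref{prop_nagumo} of the appendix.
\end{proof}

\begin{theorem}\label{thm_usable}
Under (A1)--(A3) the following are equivalent.
\begin{enumerate}
\item[(a)] The system has convex MRPIs.
\item[(b)] Every usable part $\U_{\lambda,a}$ is convex.
\item[(c)] $H(\cdot,\lambda)\leq0$ on $\conv(\U_{\lambda,a})$ for all $\lambda\neq0$ and $a\in\RR$.
\end{enumerate}
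\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by \eqref{eq_usable}. Assume (c), let $G\subset\X$ be closed and convex, and let $x_1,x_2\in\M(G)$. The set $S=R(x_1)\cup R(x_2)$ is a compact RPI subset of $G$. By Proposition~\ref{prop_hull}, so is $\conv(S)$. Hence $[x_1,x_2]\subset\conv(S)\subset\M(G)$.
\end{proof}

The same argument gives a test that involves no trajectories.

\begin{corollary}\label{cor_quasi}
Let $Y$ be convex, and suppose that $H(\cdot,\lambda)$ is quasiconvex on $Y\cap\{\lambda^Tx=a\}$ for all $\lambda\neq0$ and $a$. If $G\subset\X$ is closed and convex and $\M(G)\subset Y$, then $\M(G)$ is convex.
\end{corollary}

\begin{proof}
The set $S$ above lies in $\M(G)\subset Y$. Quasiconvexity extends \eqref{eq_usable} from $S_\lambda$ to $\conv(S_\lambda)$, so $\conv(S)$ is again RPI.
\end{proof}

\section{Curvature at ultimate tangentiality}\label{sec_tang}

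We call $(z,\lambda)$ a \emph{tangentiality pair} if $z\in\U_{\lambda,\lambda^Tz}$ and $H(z,\lambda)=0$. This is the ultimate tangentiality condition of \cite{EAS} for a linear constraint. In this section we add two assumptions.
\begin{description}
\item[(A4)] The derivatives $H_x$ and $H_{xx}$ exist and are continuous in $(x,\lambda)$ for $\lambda\neq0$.
\item[(A5)] $\X$ is compact, and $\Omega\triangleq\bigcap_{t\geq0}R_t(\X)$ is contained in $R(x)$ for every $x\in\X$.
\end{description}
Assumption (A4) holds for every additive disturbance. The compact sets $R_t(\X)$ decrease with $t$, so they eventually lie in any neighbourhood of $\Omega$. Assumption (A5) holds if the system is contracting on $\X$, that is, if trajectories with the same disturbance approach each other exponentially, with uniform constants.

A tangentiality pair is \emph{simple} if the contact is of second order and is not repeated:
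\begin{description}
\item[(S1)] $H_x(z,\lambda)f(z,\bar d)<0$ for every $\bar d\in D$ with $\lambda^Tf(z,\bar d)=0$;
\item[(S2)] $\sup\{\lambda^Tx^{(d,z)}(t):t\geq\delta,\ d\in\D\}<\lambda^Tz$ for every $\delta>0$.
\end{description}
We write $W(z,\lambda)\triangleq\{w\in\RR^n:\lambda^Tw=0,\ H_x(z,\lambda)w=0\}$.

\begin{theorem}\label{thm_curv}
Assume (A1)--(A5).
\begin{enumerate}
\item[(i)] If $w^TH_{xx}(z,\lambda)w>0$ for every tangentiality pair and every nonzero $w\in W(z,\lambda)$, then the system has convex MRPIs.
\item[(ii)] If the system has convex MRPIs, then $w^TH_{xx}(z,\lambda)w\geq0$ for every simple tangentiality pair with $z\in\Int(\X)$ and every $w\in W(z,\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x_1,x_2\in\X$ and $S=R(x_1)\cup R(x_2)$. As in Theorem~\ref{thm_usable}, it suffices to show that $\conv(S)$ is RPI. Let $K$ be the intersection of all compact convex RPI sets containing $S$; the region $\X$ is one of them. Put
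\[
S^t\triangleq S\cup R_t(K),\qquad K^t\triangleq\conv(S^t).
\]
Because $K$ is RPI, the sets $S^t$ are compact, RPI and nonincreasing in $t$, and $K^0=K$. Because $f$ is bounded on $\X\times D$, the map $t\mapsto K^t$ is continuous in the Hausdorff distance.

We claim that $K^t=K$ for all $t$. Otherwise there is a largest $t^*$ with $K^{t^*}=K$. For $t>t^*$ the set $K^t$ is not RPI, by the minimality of $K$. Proposition~\ref{prop_hull} gives a unit vector $\lambda_t$ such that $H(\cdot,\lambda_t)$ has a positive maximum over the face $\conv(S^t_{\lambda_t})$, attained at some $z_t$. By \eqref{eq_usable} we have $z_t\notin S^t_{\lambda_t}$, so $z_t$ is not an extreme point of the face. It is therefore interior to a segment in the face, with a unit direction $w_t$. Thus
\[
\lambda_t^Tw_t=0,\qquad H_x(z_t,\lambda_t)w_t=0,\qquad w_t^TH_{xx}(z_t,\lambda_t)w_t\leq0.
\]
Let $(z,\lambda,w)$ be a limit point as $t\downarrow t^*$. It satisfies the same three relations, and $H(z,\lambda)\geq0$. Since $K^t\to K$, the point $z$ maximises $\lambda^Tx$ over the RPI set $K$. Hence $z\in\U_{\lambda,\lambda^Tz}$ and $H(z,\lambda)=0$. This contradicts the hypothesis and proves the claim.

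For large $t$ the set $R_t(K)$ lies in any given neighbourhood of $\Omega$, and $\Omega\subset S$ by (A5). Letting $t\to\infty$ in $K=K^t$ gives $K=\conv(S)$.

(ii) Put $a=\lambda^Tz$ and $h=H(\cdot,\lambda)$. We first show that every $y$ near $z$ with $\lambda^Ty=a$ and $h(y)\leq0$ lies in $\U_{\lambda,a}$. Let $\ell(x,d)\triangleq h(x)-\lambda^Tf(x,d)\geq0$. By (S1) and the compactness of $D$, there is $C>0$ such that
\[
h'(x)f(x,d)<C\ell(x,d)\qquad\forall d\in D
\]
at $x=z$, and hence on a neighbourhood of $z$. Choose $\delta\in(0,1/C]$ so that all trajectories starting close enough to $z$ stay in this neighbourhood on $[0,\delta]$. Along a trajectory from $y$ put $L(t)=\int_0^t\ell(x(s),d(s))\,ds$. For $t\leq\delta$ we get $h(x(t))\leq CL(t)$, and so
\[
\lambda^Tx(t)-a=\int_0^th(x(s))\,ds-L(t)\leq(Ct-1)L(t)\leq0.
\]
By (S2), and (A5) applied at a point $x^{(d,z)}(1)$, we have $\lambda^Tx<a$ on $\Omega$. Thus $\lambda^Tx<a$ on $R_t(\X)$ for all $t\geq T$, with $T$ large. On $[\delta,T]$ the inequality $\lambda^Tx(t)<a$ follows from (S2) and Gronwall's inequality, if $y$ is close to $z$. Hence $y\in\U_{\lambda,a}$.

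Now suppose that $w\in W(z,\lambda)$ and $w^TH_{xx}(z,\lambda)w=-4\kappa<0$. By (S1) there is $u$ with $\lambda^Tu=0$ and $h'(z)u=1$. The points $y_\pm=z\pm\varepsilon w+\kappa\varepsilon^2u$ satisfy $h(y_\pm)=-\kappa\varepsilon^2+o(\varepsilon^2)$, so they lie in $\U_{\lambda,a}$ for small $\varepsilon>0$. At their midpoint $h=\kappa\varepsilon^2+o(\varepsilon^2)>0$, contradicting Theorem~\ref{thm_usable}.
\end{proof}

To apply (ii) we need a supply of tangentiality pairs, and we take them from the linear part. Let $A$ be Hurwitz and put $\mu(t)\triangleq\min\{t,1\}$. We call $(v,\lambda)$ a \emph{peak pair} if, for some $\kappa>0$,
\begin{equation}\label{eq_peak}
\lambda^TAv=0,\qquad\lambda^T(e^{At}-I)v\leq-\kappa\mu(t)^2\quad\forall t\geq0.
\end{equation}
Then $\lambda^TA^2v<0$. In particular, $\lambda$ and $A^T\lambda$ are linearly independent.

\begin{proposition}\label{prop_peak}
Let $A$ be Hurwitz. The peak pairs form a relatively open subset of $\{(v,\lambda):\lambda^TAv=0\}$. Every $v\neq0$ that is not an eigenvector of $A$ belongs to a peak pair, and so does every $\lambda\neq0$ that is not an eigenvector of $A^T$.
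\end{proposition}

\begin{proof}
A small change of $(v,\lambda)$ that keeps $\lambda^TAv=0$ changes $\lambda^T(e^{At}-I)v$ by a function $\Delta$ with $\Delta(0)=\dot\Delta(0)=0$ and with $\Delta,\ddot\Delta$ uniformly small. Then $|\Delta|\leq\kappa\mu^2/2$, which proves openness.

If $v\neq0$ is not an eigenvector, its minimal polynomial $\pi$ has degree $r\geq2$. It has a real factor $s^2+q_1s+q_0$ with $q_0,q_1>0$. Let $y$ solve $\ddot y+q_1\dot y+q_0y=0$ with $y(0)=1$, $\dot y(0)=0$. The vectors $v,\dots,A^{r-1}v$ are independent, so there is $\lambda$ with $\lambda^TA^jv=y^{(j)}(0)$ for $j<r$. Both $y$ and $\lambda^Te^{At}v$ are annihilated by $\pi(d/dt)$, so they coincide. The energy $\dot y^2+q_0y^2$ is strictly decreasing, so $y(t)<1$ for $t>0$. Together with $\ddot y(0)<0$ and $y(t)\to0$, this gives \eqref{eq_peak}. The last statement follows by transposition.
\end{proof}

Restricting attention to a small region does not in general restore convexity, in contrast with the results on small balls in \cite{Polyak,Reissig}.

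\begin{corollary}\label{cor_local}
Let $f(x,d)=F(x)+d$, with $F(0)=0$ and $A=F'(0)$ Hurwitz. Suppose that $\lambda$ and $A^T\lambda$ are independent, that $w$ is orthogonal to both, and that $\lambda^TF''(0)(w,w)\neq0$. Then there is $\varepsilon>0$ such that, whenever $0<r\leq\varepsilon$ and $D\subset\{|d|\leq\varepsilon r\}$, some closed convex $G\subset\{|x|\leq r\}$ has a nonconvex MRPI.
\end{corollary}

For $n\geq3$ and $A$ not a multiple of the identity, the hypothesis excludes only a proper linear subspace of second derivatives $F''(0)$.

\begin{proof}
Choose the sign of $\lambda$ so that $\lambda^TF''(0)(w,w)<0$. Rescaling the state by $r$ replaces $F$ with $F_r(x)=F(rx)/r$ and $D$ with $D/r$. Let $\X$ be an ellipsoid in the unit ball given by a strict quadratic Lyapunov function of $A$. As $\varepsilon\to0$ we have $F_r\to A$ in $C^1(\X)$. So $\X$ is RPI and the system is contracting on it for small $\varepsilon$.

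Take a peak pair $(v,\lambda)$, scaled so that $v\in\Int(\X)$. Since $\lambda^TAx$ changes sign at $v$, the function $H(\cdot,\lambda)$ has a zero $z$ with $z\to v$ as $\varepsilon\to0$. By variation of constants, the trajectories from $z$ converge to $e^{At}v$, uniformly in $t\geq0$ and in $d$. Along them $\frac{d}{dt}H(x(t),\lambda)$ converges uniformly to $\lambda^TA^2e^{At}v$. So, for all disturbance values, it is at most some $-\eta<0$ on a fixed interval $[0,\delta]$. This gives (S1), and $\lambda^T(x(t)-z)\leq-\eta t^2/2$ on $[0,\delta]$. For $t\geq\delta$, \eqref{eq_peak} gives $\lambda^T(x(t)-z)\leq-\kappa\mu(\delta)^2/2$. Thus $(z,\lambda)$ is a simple tangentiality pair.

Because $\lambda$ and $A^T\lambda$ are independent, there is $\tilde w\in W(z,\lambda)$ with $\tilde w\to w$. For small $\varepsilon$ we have $\tilde w^TH_{xx}(z,\lambda)\tilde w=r\lambda^TF''(rz)(\tilde w,\tilde w)<0$, and Theorem~\ref{thm_curv}(ii) applies.
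\end{proof}

\section{Stable systems with a bounded nonlinearity}\label{sec_main}

We now drop (A4) and (A5) and consider the following class, for which (A3) is automatic.
\begin{description}
\item[(A6)] $\X=\RR^n$ and $f(x,d)=Ax+\psi(x,d)$, with $A$ Hurwitz and $\psi$ bounded on $\RR^n\times D$.
\end{description}
A vector $p$ is a \emph{period} if $\psi(x+p,d)=\psi(x,d)$ for all $x$ and all $d\in D$. In particular, every direction on which $\psi$ does not depend is a period. Let $V$ be the linear span of the periods.
\begin{description}
\item[(A7)] $\dim V\geq2$, and $V$ is not contained in an eigenspace of $A$.
\end{description}
Periods let us move any bounded piece of the nonlinearity far from the origin. There the linear part prevents late returns to the constraint, and usable points can be identified explicitly.

\begin{proposition}\label{prop_key}
Assume (A6), and suppose that the system has convex MRPIs. Let $(v,\lambda)$ be a peak pair with $v\in V$. Then, for all $x$,
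\begin{equation}\label{eq_mono}
H(x+w,\lambda)\leq H(x,\lambda)\qquad\text{whenever }\lambda^Tw=0\text{ and }\lambda^TAw\leq0.
\end{equation}
In particular, $H(\cdot,\lambda)$ is constant in the directions orthogonal to $P_\lambda\triangleq\mathrm{span}\{\lambda,A^T\lambda\}$.
\end{proposition}

\begin{proof}
Put $u=Av$, so that $\lambda^Tu=0$ and $\lambda^TAu<0$. For $y\in\RR^n$ define the continuous function
\[
J_y(s)\triangleq\frac1s\int_0^sH(y+ru,\lambda)\,dr\quad(s>0),\qquad J_y(0)\triangleq H(y,\lambda).
\]
Given $\beta\in\RR$, let $Z_\beta$ be the set of $y$ such that $J_y(s)<\beta$ for all $s\geq0$.

\emph{Step 1. If $y^0,y^1\in Z_\beta$ and $\lambda^Ty^0=\lambda^Ty^1$, then $H(\cdot,\lambda)\leq\beta$ on $[y^0,y^1]$.}

Integer combinations of periods are periods, so there are periods $p_k=kv+O(1)$, $k\in\mathbb N$. We have $\lambda^TAp_k=O(1)$ and $u^TAp_k=k|u|^2+O(1)$. Adding a multiple of $u$ to $\lambda$, we find for large $k$ vectors $\lambda_k=\lambda+O(1/k)$ with $\lambda_k^TAp_k=-\beta$. Then
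\begin{equation}\label{eq_shift}
H(p_k+y,\lambda_k)=H(y,\lambda_k)-\beta\qquad\forall y\in\RR^n.
\end{equation}
Let $y_k\to y\in Z_\beta$, let $x(\cdot)$ be any trajectory from $p_k+y_k$, and put $g(t)=\lambda_k^T(x(t)-x(0))$. We claim that $g\leq0$ once $k$ is large, independently of the disturbance.

Both $\|e^{At}-I\|$ and $\int_0^t\|e^{As}\|\,ds$ are $O(\mu(t))$. Since $\psi$ is bounded, variation of constants gives
\begin{equation}\label{eq_voc}
x(t)-x(0)=k(e^{At}-I)v+O(\mu(t)),
\end{equation}
uniformly in $k$, $t$ and $d$. By \eqref{eq_peak} and $\lambda_k-\lambda=O(1/k)$, there is $C>0$ with
\[
g(t)\leq-\kappa k\mu(t)^2+C\mu(t).
\]
With $s_0=C/\kappa$ and $k\geq s_0$, this proves the claim for $t\geq s_0/k$. For $s\in[0,s_0]$, \eqref{eq_voc} shows that $x(s/k)-p_k\to y+su$, uniformly in $s$ and $d$. Using $\dot g\leq H(x,\lambda_k)$ and \eqref{eq_shift},
\[
kg(s/k)\leq\int_0^s\bigl(H(x(r/k)-p_k,\lambda_k)-\beta\bigr)\,dr=s\bigl(J_y(s)-\beta+o(1)\bigr).
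\]
The maximum of $J_y$ on $[0,s_0]$ is below $\beta$, so the claim follows.

Choose $y_k^i\to y^i$, $i=0,1$, with $\lambda_k^Ty_k^0=\lambda_k^Ty_k^1$. By the claim, for large $k$ the two points $p_k+y_k^i$ lie in one usable part with normal $\lambda_k$. Theorem~\ref{thm_usable} and \eqref{eq_shift} give $H(\cdot,\lambda_k)\leq\beta$ on $[y_k^0,y_k^1]$. Now let $k\to\infty$.

\emph{Step 2. $H(y+su,\lambda)\leq H(y,\lambda)$ for all $y$ and all $s\geq0$.}

The function $s\mapsto H(y+su,\lambda)=s\lambda^TAu+O(1)$ tends to $-\infty$, so it attains its maximum $M$ over $[0,\infty)$ at some $s_1$. Suppose that $M>H(y,\lambda)$. Then $J_y(s)<M$ for every $s\geq0$, and $J_y(s)\to-\infty$. We may therefore choose $\beta$ with $\sup J_y<\beta<M$, so that $y\in Z_\beta$. Also $y+s_2u\in Z_\beta$ for large $s_2>s_1$. Step~1 gives $M=H(y+s_1u,\lambda)\leq\beta$, a contradiction.

\emph{Step 3.} By Step~2, $Z_\beta=\{y:H(y,\lambda)<\beta\}$. Step~1, applied for all $\beta$, now shows that $H(\cdot,\lambda)$ is quasiconvex on every hyperplane with normal $\lambda$. If $\lambda^Tw=0$ and $\lambda^TAw<0$, then $H(x+sw,\lambda)\leq H(x,\lambda)$ for large $s>1$, and quasiconvexity gives \eqref{eq_mono}. If $\lambda^TAw=0$, apply this to $w+\varepsilon u$ and let $\varepsilon\downarrow0$. The last statement follows by using both $w$ and $-w$.
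\end{proof}

\begin{proposition}\label{prop_rank}
Let $n\geq3$ and $c\neq0$. If $\lambda$, $A^T\lambda$ and $c$ are linearly dependent for all $\lambda$ in a nonempty open set, then $A=\alpha I+bc^T$ for some $\alpha\in\RR$ and $b\in\RR^n$.
\end{proposition}

\begin{proof}
The $3\times3$ minors of $(\lambda,A^T\lambda,c)$ are polynomials in $\lambda$, so they vanish identically. Let $Q$ be the orthogonal projection onto $c^\perp$. Whenever $Q\lambda\neq0$ we have $QA^T\lambda=\alpha(\lambda)Q\lambda$ for a scalar $\alpha(\lambda)$. If $Q\lambda_1$ and $Q\lambda_2$ are independent, considering $\lambda_1+\lambda_2$ gives $\alpha(\lambda_1)=\alpha(\lambda_2)$. Since $Q$ has rank at least two, $\alpha$ is constant. Hence $Q(A^T-\alpha I)=0$.
\end{proof}

We can now state the classification. It does not involve $D$ or $E$.

\begin{theorem}\label{thm_main}
Assume (A1), (A2), (A6) and (A7), with $f(x,d)=F(x)+Ed$. The system has convex MRPIs if and only if
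\begin{equation}\label{eq_sign}
\bigl(\lambda^TAw\bigr)\bigl(\lambda^TF'(x)w\bigr)\geq0\qquad\text{for all }x,\lambda,w\text{ with }\lambda^Tw=0.
\end{equation}
If $n\geq3$, this holds if and only if one of the following does:
\begin{enumerate}
\item[(a)] $F(x)-Ax$ is constant;
\item[(b)] $A=\alpha I+bc^T$ and $F(x)=\alpha x+b\,\varphi(c^Tx)+e$, where $\alpha\in\RR$, $b,c,e\in\RR^n$ and $\varphi$ is nondecreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq_sign}. If $\lambda^Tw=0$ and $\lambda^TAw\neq0$, then $H(\cdot,\lambda)$ is monotone along every line with direction $w$. Such pairs are dense among the orthogonal pairs of nonzero vectors. Indeed, $A$ is not a multiple of the identity by (A7), so we may first perturb the pair so that $w$ is not an eigenvector, and then move $\lambda$ within $w^\perp$. A pointwise limit of monotone functions is monotone. Hence $H(\cdot,\lambda)$ is monotone along every line orthogonal to $\lambda$, and Corollary~\ref{cor_quasi} gives convex MRPIs. Both (a) and (b) imply \eqref{eq_sign}; in case (b) the product equals $(\lambda^Tb)^2(c^Tw)^2\varphi'(c^Tx)$.

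Conversely, suppose that the system has convex MRPIs. Assume first that $V=\RR^n$, which is always so when $n=2$. If $\lambda^Tw=0$ and $\lambda^TAw<0$, then $\lambda$ is not an eigenvector of $A^T$. By Propositions~\ref{prop_peak} and~\ref{prop_key}, $\lambda^TF'(x)w\leq0$. Since $w$ may be replaced with $-w$, this proves \eqref{eq_sign}.

Now let $n\geq3$, with $V$ as in (A7). A subspace consisting of eigenvectors lies in one eigenspace, so $V$ contains a vector $v\neq0$ that is not an eigenvector. Take a peak pair $(v,\lambda_0)$, and a vector $p\in V$ independent of $v$. Since $Av$ and $Ap$ are independent, Proposition~\ref{prop_peak} lets us move $\lambda_0$ slightly within $(Av)^\perp$ so that $\lambda_0^TAp\neq0$. For all $\lambda$ in an open neighbourhood $O$ of $\lambda_0$,
\[
\Bigl(v-\frac{\lambda^TAv}{\lambda^TAp}\,p,\ \lambda\Bigr)
\]
is then a peak pair whose first entry lies in $V$.

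Put $\psi_0(x)=F(x)-Ax$. By Proposition~\ref{prop_key}, for $\lambda\in O$ the bounded function $\lambda^T\psi_0$ is constant along $P_\lambda^\perp$. So its Fourier transform, as a tempered distribution, is supported in $P_\lambda$. Suppose that (a) fails. By Proposition~\ref{prop_fourier} of the appendix, the support of $\widehat{\psi_0}$ contains some $c\neq0$. If $\lambda$, $A^T\lambda$ and $c$ were independent for some $\lambda\in O$, this would also hold for each member of a basis of $\RR^n$ chosen near $\lambda$. Then $\widehat{\psi_0}$ would vanish near $c$. Proposition~\ref{prop_rank} therefore gives $A=\alpha I+bc^T$, and $b\neq0$ by (A7).

Any other nonzero point $\tilde c$ of the support gives $A=\tilde\alpha I+\tilde b\tilde c^T$ in the same way. Then $(\alpha-\tilde\alpha)I$ has rank at most $2<n$, so $\alpha=\tilde\alpha$ and $\tilde c\in\RR c$. By Proposition~\ref{prop_fourier}, $\psi_0$ depends only on $c^Tx$. We may thus write $F(x)=\alpha x+\Gamma(c^Tx)$ with $\Gamma:\RR\to\RR^n$.

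The hyperplane $c^\perp$ now consists of periods and lies in an eigenspace of $A$. So (A7) forces $V=\RR^n$, and \eqref{eq_sign} holds by the case already treated. Given $\lambda\notin\RR c$, choose $w$ with $\lambda^Tw=0$ and $c^Tw=1$. Then \eqref{eq_sign} reads $(\lambda^Tb)(\lambda^T\Gamma'(s))\geq0$ for all $s$. By continuity this holds for every $\lambda$, so $\Gamma'(s)$ is a nonnegative multiple of $b$. This is (b).
\end{proof}

For fully periodic nonlinearities, the conclusion in dimension at least three does not depend on how the disturbance enters.

\begin{theorem}\label{thm_general}
Assume (A1), (A2) and (A6). Let $n\geq3$ and $V=\RR^n$, and let $A-\alpha I$ have rank at least two for every real $\alpha$. The system has convex MRPIs if and only if $\conv(\psi(x,D))$ does not depend on $x$.
\end{theorem}

\begin{proof}
The support function of $\conv(\psi(x,D))$ is $\sigma(x,\lambda)=H(x,\lambda)-\lambda^TAx$. If it does not depend on $x$, then $H(\cdot,\lambda)$ is affine and Corollary~\ref{cor_quasi} applies.

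Conversely, suppose that the system has convex MRPIs. The functions $\sigma(\cdot,\lambda)$ are periodic with respect to one lattice, and their Fourier coefficients are continuous in $\lambda$. Suppose that the coefficient at some frequency $c\neq0$ is nonzero for some $\lambda$. Then it is nonzero on an open set of vectors $\lambda\neq0$ that are not eigenvectors of $A^T$. For these, Propositions~\ref{prop_peak} and~\ref{prop_key} show that $\sigma(\cdot,\lambda)$ is constant along $P_\lambda^\perp$, so $c\in P_\lambda$. Proposition~\ref{prop_rank} then contradicts the rank assumption.
\end{proof}

\begin{remark}
Assumption (A7) cannot be omitted from Theorem~\ref{thm_main}. Take $\dot x=Ax+\psi_0(x)+d$ with $0\in\Int(D)$, where $\psi_0$ is $C^1$-small and supported in a small ball around the origin. The system is contracting, and each point of the ball is an equilibrium for some constant disturbance. So the ball lies in every $R(x)$. A hyperplane with a nonempty usable part therefore misses the interior of the ball, and $H$ is affine on it. By Theorem~\ref{thm_usable} the system has convex MRPIs.
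\end{remark}

\section{Examples}\label{sec_ex}

\subsection{An open set of nonlinear systems}

Let $A$ be Hurwitz, in any dimension, and let $D\subset\RR^n$ with $0\in\Int(D)$. Let $\X$ be a sublevel set of a strict quadratic Lyapunov function of $A$, so large that $Ax+d$ points strictly inwards on $\partial\X$ for all $d\in D$. Choose a closed ball $B_\delta\subset\X$ of radius $\delta>0$ about the origin with $-AB_\delta\subset\Int(D)$. Consider $\dot x=F(x)+d$ with
\[
F(x)=Ax+\kappa|x|^2x.
\]
For small $\kappa>0$ the region $\X$ is RPI, the system is contracting on it, and each point of $B_\delta$ is an equilibrium for some constant disturbance. Hence (A3)--(A5) hold and $B_\delta\subset R(z)$ for all $z\in\X$. Every tangentiality pair with $|\lambda|=1$ therefore has $\lambda^Tz\geq\delta$. For $\lambda^Tw=0$ we get
\[
w^TH_{xx}(z,\lambda)w=2\kappa(\lambda^Tz)|w|^2\geq2\kappa\delta|w|^2.
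\]
These facts, with a smaller positive constant in the last inequality, persist under $C^2$-small changes of $F$ on $\X$. By Theorem~\ref{thm_curv}(i), every system in a $C^2$-neighbourhood of this one has convex MRPIs in $\X$. Such open sets thus lie arbitrarily close to the linear system.

\subsection{Pendulum: the exact condition on the gains}

Consider
\[
\ddot\theta=-\gamma\sin\theta+\tau+d,\qquad\tau=-k_1\theta-k_2\dot\theta+\tau_0,
\]
with $\gamma,k_1,k_2>0$, a constant $\tau_0$, and $d$ in a compact interval. Assumptions (A6) and (A7) hold with $V=\RR^2$. Condition \eqref{eq_sign} is automatic for $w=(0,1)^T$. For $w=(1,s)^T$ and $\lambda=(s,-1)^T$ it reads
\[
q(s)\bigl(q(s)+\gamma\cos\theta\bigr)\geq0,\qquad q(s)\triangleq s^2+k_2s+k_1.
\]
This holds for all $\theta$ exactly when $q(s)=0$ or $|q(s)|\geq\gamma$. The range of $q$ is $[k_1-k_2^2/4,\infty)$. So the pendulum has convex MRPIs if and only if
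\begin{equation}\label{eq_gain}
k_1\geq\gamma+k_2^2/4.
\end{equation}
In words, the linearisation must not be overdamped at any angle.

The values in \cite{EAS} are $\gamma=9.81$, $k_1=6.25$, $k_2=2.5$, $\tau_0=-1.575$ and $|d|\leq0.1$. They violate \eqref{eq_gain}, so some linear constraint has a nonconvex MRPI. Nevertheless, the set $\M_{NL}$ computed there for $|\tau|\leq2$ is convex.

To see this, take $d=0$. Then $\dot\tau=2.5\,(6.25\,\theta+9.81\sin\theta+1.575)$. For $|\theta|\geq1$ we have $|6.25\,\theta+9.81\sin\theta|\geq14$, and so $|\dot\tau|>30$. While $|\tau|\leq2$ and $|\theta|\leq2$ we have $|\dot\theta|\leq6.43$. A trajectory that starts with $|\theta|>2$ and respects the constraint would therefore keep $|\theta|\geq1$ for a time $1/6.43$. During this time $\tau$ would change by more than $4$, which is impossible. Hence $\M_{NL}\subset Y\triangleq\{|\theta|\leq2\}$. On $Y$,
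\[
q(s)+\gamma\cos\theta\geq4.6875+9.81\cos2>0.
\]
So $H(\cdot,\lambda)$ is monotone on each segment in $Y$ orthogonal to $\lambda$, and Corollary~\ref{cor_quasi} applies.

\subsection{Three or more states}

Give the pendulum an actuator lag, $T\dot\tau=-\tau-k_1\theta-k_2\dot\theta+\tau_0$ with $T>0$. The linear part is Hurwitz when $k_2>Tk_1$, and $V=\RR^3$. Since $A$ is a companion matrix, $A-\alpha I$ always has rank at least two. By Theorem~\ref{thm_main}, this system never has convex MRPIs, however small $T$ and $\gamma$ are.

More generally, in each of the following cases the system has convex MRPIs only if the bounded $C^2$ nonlinearity $\phi$ is constant.
\begin{enumerate}
\item The Lur'e system $\dot x=Ax+b\,\phi(c^Tx)+Ed$, with $n\geq3$, $b\neq0$, $A$ Hurwitz and $(A,c^T)$ observable. Here $c^\perp\subset V$ contains no eigenvector, and $A-\alpha I$ has rank at least $n-1$.
\item The mechanical system $\ddot\theta+K_2\dot\theta+K_1\theta=\phi(\theta)+Ed$, with a Hurwitz linear part and at least two degrees of freedom. Here the velocity directions are periods and are not eigenvectors, and $A-\alpha I$ contains an identity block of size at least two.
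\end{enumerate}

\section{Conclusion}\label{sec_con}

For systems with bounded reachable sets, the usable parts of linear constraints decide whether all convex constraints have convex MRPIs. Open sets of nonlinear systems have this property on compact regions. Under (A6) and (A7), with an additive disturbance, it is equivalent to the sign condition \eqref{eq_sign}, which in dimension at least three leaves only affine systems and one degenerate family. We have not settled the borderline case between the strict and weak inequalities of Theorem~\ref{thm_curv}, nor classified unbounded nonlinearities.

\appendix
\section{Two standard results}

The first is Nagumo's theorem for convex sets, see \cite[Ch.~4]{BM}.

\begin{proposition}\label{prop_nagumo}
A nonempty compact convex set $K\subset\X$ is RPI if and only if $H(z,\lambda)\leq0$ whenever $z$ maximises $\lambda^Tx$ over $K$.
\end{proposition}

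\begin{proof}
Necessity follows by taking constant disturbances. For sufficiency, let $z(t)$ be the projection of $x(t)$ onto $K$. Then $\frac{d}{dt}\frac12|x-z|^2=(x-z)^Tf(x,d)\leq H(z,x-z)+C|x-z|^2\leq C|x-z|^2$ on bounded time intervals, and Gronwall's inequality applies.
\end{proof}

\begin{proposition}\label{prop_fourier}
A bounded continuous function $\phi$ on $\RR^n$ whose Fourier transform is supported in a linear subspace $L$ is constant along $L^\perp$.
\end{proposition}

\begin{proof}
Let $w\in L^\perp$, and let $\chi$ have a smooth, compactly supported Fourier transform. The distribution $\hat\chi\hat\phi$ has finite order and is supported in $w^\perp$, so a power of $\xi^Tw$ annihilates it, \cite[Thm.~2.3.3]{Hor}. Thus $s\mapsto(\chi*\phi)(x+sw)$ is a bounded polynomial, hence constant. Now let $\chi$ run through an approximate identity.
\end{proof}

\end{document}
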